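# A sharp aliasing threshold for point-sampled neural operator predictors under distinct input delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested neural operator predictors for systems with distinct input delays rescale each delay window to the unit interval. We show that, when the networks read their inputs at finitely many points, this rescaling can cause an instability that neither training nor grid refinement removes. For $C^2$ systems whose delay-free closed loop has a Hurwitz linearization, the threshold is the sign of a number $\sigma^*$, defined by a characteristic function with one complex variable per window.

Consider networks within $\epsilon$ of a standard discretization on a fine uniform grid. If $\sigma^*<0$, the loop is locally exponentially stable up to an $O(\epsilon)$ residual, uniformly in the resolution. If $\sigma^*>0$ and the delays are rationally independent, some initial states that vanish with $\epsilon$ leave a fixed ball. For almost all delays with $\sigma^*>0$, no other delay-independent sensor placement helps, provided the networks obey uniform sensitivity and curvature bounds.

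For two decoupled integrators with unit gains, $\sigma^*<0$ if $D_1D_2\le1$, while $\sigma^*>0$ if $D_1>1$ or $D_1D_2\ge6$. The grid instability carries over to the unicycle under Pomet's controller.

## I. Introduction

Consider the plant
$$\dot X(t)=f\big(X(t),U_1(t-D_1),\dots,U_m(t-D_m)\big),\tag{1}$$
with state $X\in\mathbb R^n$, scalar inputs $U_j$, and delays $0=D_0<D_1<\dots<D_m$. Nominal feedback laws $\kappa_1,\dots,\kappa_m$ are given, and we need only local information about them.

**Assumption 1.** The maps $f$ and $\kappa_j$ are $C^2$ and vanish at the origin. With
$$A=\partial_Xf(0),\quad B_j=\partial_{U_j}f(0),\quad K_j=\partial_X\kappa_j(0),\quad A_l=A+\sum_{j<l}B_jK_j,$$
the matrix $A_{m+1}$ has spectral abscissa $\sigma_0<0$.

Bekiaris-Liberis and Krstic [2] compensate the delays by predicting across consecutive windows of lengths $d_l=D_l-D_{l-1}$. Bajraktari, Bhan, Krstic and Shi [1] rescale each window to $[0,1]$, so that a trained network can be reused when the delays change. The endpoint of their $l$-th operator is $\mathcal P_l(Q,v)=p(1)$, where
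$$p'(x)=d_l\,f\big(p,\kappa_1(p),\dots,\kappa_{l-1}(p),v_l(x),\dots,v_m(x)\big),\qquad p(0)=Q.\tag{2}$$
The exact feedback is $U_l=\kappa_l(P_l)$, with $P_0=X(t)$ and
$$P_l=\mathcal P_l(P_{l-1},v^{l,t}),\qquad v^{l,t}_j(x)=U_j(t-D_j+D_{l-1}+d_lx),\quad x\in[0,1).\tag{3}$$
For approximations of $\mathcal P_l$ with error $\epsilon$, [1, Theorem 10] states the estimate
$$\Gamma(t)\le\beta(\Gamma(0),t)+\alpha_1(m\epsilon),\qquad \Gamma(t)=|X(t)|+\sum_{j=1}^m\sup_{t-D_j\le\theta<t}|U_j(\theta)|,\tag{4}$$
on a ball of initial states, with $\beta\in\mathcal{KL}$ and $\alpha_1\in\mathcal K$.

Universal approximation gives accuracy on a compact set of histories, whereas the argument for (4) uses accuracy at every instant. The difference matters for a DeepONet [3], or for a Fourier neural operator [4] evaluated on a grid, because these read a history at finitely many points. Points spaced $1/N$ apart on $[0,1]$ are $d_l/N$ seconds apart in window $l$. A single fast oscillation is therefore aliased to a *different frequency in each window*.

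We determine the effect of this on (4) and make three contributions.

1. We give a sharp local stability threshold for networks trained on a uniform grid, with constants independent of the resolution (Theorem 7).
2. We prove that, for almost all delays, other delay-independent sensor placements cannot improve the threshold within a class of uniformly regular networks (Theorem 8).
3. We give explicit failures on two integrators and on the mobile robot of [1] (Section IV).

*(a) Implementation of predictor integrals:* It is well known that quadrature can destabilize linear predictor feedback [5], [6]. Mondié, Dambrine and Santos [7] showed that stability of the controller itself is necessary for a stable implementation. Michiels, Mondié, Roose and Dambrine [8] characterized the implementations that also survive independent perturbations of all quadrature nodes. For one input, their condition is that the controller kernel has $L^1$ norm below one. Low-pass filtering is a known remedy [9].

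Neither condition decides the rescaled architecture. For our two integrators, the first holds for all delays and the second reads $D_2<1$, while the actual threshold is governed by the product $D_1D_2$. Our use of Kronecker's theorem follows the theory of exponential polynomials [10]. Our passage from linear to nonlinear instability adapts an argument of Henry [11, Section 5.1].

*(b) Learned predictors:* Neural operator predictors were introduced for one delay in [12] and extended to distinct delays in [1]. The design of [13] treats sampled state measurements with one delay. These works derive stability from an error bound that holds along the trajectory. They do not analyze point sampling of the input history.

*(c) Notation:* We write $d=(d_1,\dots,d_m)$, $\mathbf e_l$ for the coordinate vectors of $\mathbb R^m$, and $\delta_y$ for the unit mass at $y$. Euclidean and induced norms are $|\cdot|$. For measures, $\|\cdot\|$ is total variation and $I$ stands for $I\delta_0$. Empty sums are zero and empty products are the identity. Constants may depend on the plant, the nominal laws and the delays.

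## II. A sampled view of the predictor operators

### A. Predictors with point sensors

**Definition 2 (Sampled predictor).** A sampled predictor consists of finite nonempty sensor sets $S_l\subset[0,1)$ and locally bounded Borel maps $F_l(Q,V)\in\mathbb R^n$, where $V=(V_{j,x})_{j\ge l,\,x\in S_l}$. Its feedback law is
$$\hat P_0=X(t),\qquad \hat P_l=F_l\big(\hat P_{l-1},v^{l,t}|_{S_l}\big),\qquad U_l(t)=\kappa_l(\hat P_l).\tag{5}$$

Every sample is at least $h=\min_l d_l(1-\max S_l)>0$ seconds old. For bounded Borel initial histories, the method of steps therefore gives a unique solution, which continues as long as $X$ stays bounded. Put $|(Q,V)|_\infty=\max\{|Q|,\max_{j,x}|V_{j,x}|\}$.

**Definition 3 (Regularity).** A sampled predictor is $(\Lambda,\epsilon)$-regular if there is a *linear rule*, consisting of matrices $E_l$ and vectors $W_{l,j,x}$, such that
$$\Big|F_l(Q,V)-E_lQ-\sum_{j,x}W_{l,j,x}V_{j,x}\Big|\le\Lambda|(Q,V)|_\infty^2+\epsilon\tag{6}$$
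on the box $|(Q,V)|_\infty\le1/\Lambda$, and
$$|E_l|\le\Lambda,\qquad \sum_j\sum_{x\ge1-\tau}|W_{l,j,x}|\le\Lambda\tau\quad(0<\tau\le1).\tag{7}$$

A $C^2$ network satisfies (6) if $|F_l(0)|\le\epsilon$ and its second derivative is bounded by $\Lambda$ with respect to $|\cdot|_\infty$. Condition (7) prevents its sensitivity from concentrating on the newest samples. The exact operators obey the analogous bounds.

**Definition 4 (Grid predictor).** Let $S_l=\{k/N:0\le k<N\}$. A *label scheme* is a sequence of $(\Lambda,0)$-regular predictors $G^N$ on these grids, with $\Lambda$ independent of $N$, whose linear rules satisfy
$$E_l^N\to e^{A_ld_l},\qquad \sum_{x\in S_l}\Big|W^N_{l,j,x}-\frac{d_l}{N}e^{A_ld_l(1-x)}B_j\Big|\to0.\tag{8}$$
An *$(N,\epsilon)$ grid predictor* is any sampled predictor on the same grid with $|F_l-G_l^N|\le\epsilon$ on the box.

Euler's method for (2) is a label scheme. So is the exact operator $\mathcal P_l$ applied to the piecewise cubic interpolant of $V$ that has zero slope at the nodes and is constant on the last cell. In both cases (6) follows from Taylor's formula and Gronwall's inequality. The weights are $O(1/N)$, and all but two per channel are within $O(N^{-2})$ of the values in (8).

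The cubic interpolants of the box form a compact subset of $C^1$. For that scheme, Definition 4 thus asks only for the error bound of [1, Theorem 6] on this compact set. It places no restriction on the size or smoothness of the network.

### B. The aliasing abscissa

We record the age of a sample as a vector with one coordinate per window:
$$y_{l,j}(x)=(1-x)\mathbf e_l+\mathbf e_{l+1}+\dots+\mathbf e_j,\qquad v_j^{l,t}(x)=U_j\big(t-d\cdot y_{l,j}(x)\big).$$
A linear rule defines a matrix $\tilde H$ with rows $K_iE_i\cdots E_1$, and a matrix of measures on $[0,1]^m$,
$$\tilde\mu_{ij}=\sum_{l\le\min(i,j)}\ \sum_{x\in S_l}K_iE_i\cdots E_{l+1}W_{l,j,x}\,\delta_{y_{l,j}(x)}.\tag{9}$$
Let $\Gamma_h(t)\le\Gamma(t)$ be defined like $\Gamma(t)$, with the suprema taken over $[t-D_j,t-h]$.

**Lemma 5.** *Under Assumption 1, for each $\Lambda$ there are $r_1,C_1>0$ such that the closed loop of any $(\Lambda,\epsilon)$-regular predictor satisfies*
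$$\begin{aligned}\dot X(t)&=AX(t)+\sum_jB_jU_j(t-D_j)+w_0(t),\\ U(t)&=\tilde HX(t)+\int\tilde\mu(dy)\,U(t-d\cdot y)+w_1(t),\end{aligned}\tag{10}$$
*where $w=(w_0,w_1)$ obeys $|w(t)|\le C_1(\Gamma_h(t)^2+\epsilon)$ whenever $\Gamma_h(t),\epsilon\le r_1$.*

*Proof.* For small $r_1$, induction on $l$ using (6) and (7) shows that the arguments of $F_l$ lie in the box and that $|\hat P_l|\le C(\Gamma_h+\epsilon)$. The same induction shows that $\hat P_l$ differs from the output of the nested linear rule by at most $C(\Gamma_h^2+\epsilon)$. Taylor's formula for $f$ and $\kappa_l$ finishes the proof. ∎

For the exact linearized predictors, define $H$ and $\mu$ in the same way. That is, replace $E_l$ by $e^{A_ld_l}$, the weight $W_{l,j,x}$ by $d_le^{A_ld_l(1-x)}B_j$, and the sum over $x$ by an integral over $[0,1]$. The transform $M(z)=\int e^{-z\cdot y}\mu(dy)$, $z\in\mathbb C^m$, has entries
$$M_{ij}(z)=\sum_{l\le\min(i,j)}e^{-(z_{l+1}+\dots+z_j)}K_ie^{A_id_i}\cdots e^{A_{l+1}d_{l+1}}\,d_l\int_0^1e^{(A_ld_l-z_lI)\tau}d\tau\,B_j.\tag{11}$$
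We write $\tilde M$ for the transform of $\tilde\mu$.

**Definition 6 (Aliasing abscissa).** With $\chi(z)=\det(I-M(z))$ and $\sup\emptyset=-\infty$, let
$$\sigma^*=\sup\{\sigma\in\mathbb R:\ \chi(\sigma d+\mathrm i\nu)=0\text{ for some }\nu\in\mathbb R^m\}.$$

We have $\sigma^*<\infty$, because $M(\sigma d+\mathrm i\nu)\to0$ uniformly in $\nu$ as $\sigma\to\infty$. Stability of the controller, as in [7], tests only the points $z=sd$ with $s\in\mathbb C$. Definition 6 gives each window its own frequency.

## III. Stability and instability under sampled predictors

**Theorem 7 (Threshold on uniform grids).** *Let Assumption 1 hold and fix a label scheme.*

*(i) Suppose $\sigma^*<0$, and let $\max\{\sigma^*,\sigma_0\}<-c<0$. There are $C,r,N_0>0$ such that, for $N\ge N_0$ and $\Gamma(0)+\epsilon\le r$, every $(N,\epsilon)$ grid predictor gives*
$$\Gamma(t)\le C\big(e^{-ct}\Gamma(0)+\epsilon\big),\qquad t\ge0.$$

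*(ii) Suppose $\sigma^*>0$ and $D_1,\dots,D_m$ are rationally independent. For each $p\in(1,2]$ there are $\rho,N_0>0$ with the following property. For all $N\ge N_0$ and $\eta\in(0,\rho]$, there is an initial state with smooth histories and $\Gamma(0)\le\eta$ from which every $(N,\epsilon)$ grid predictor with $\epsilon\le\eta^p$ gives*
$$\Gamma(T)\ge\rho\quad\text{at a time }T\le\frac{p}{\sigma^*}\log\frac1\eta .$$

**Theorem 8 (Arbitrary sensors).** *Let Assumption 1 hold and $\sigma^*>0$. Let $F^{(q)}$, $q\ge1$, be $(\Lambda,\epsilon_q)$-regular predictors with sensor sets $S_l^{(q)}$ and $\epsilon_q\to0$. Suppose that:*

- *for some $r_0>0$, $F_l^{(q)}(Q,v|_{S_l^{(q)}})\to\mathcal P_l(Q,v)$ whenever $|Q|\le r_0$ and $\|v\|_{C^2}\le r_0$;*
- *$D_1,\dots,D_m$ are linearly independent over the field generated by the sensor positions.*

*Then there is $\rho>0$ such that, for every $\eta>0$, infinitely many of the closed loops have a solution with smooth initial histories, $\Gamma(0)\le\eta$ and $\sup_t\Gamma(t)\ge\rho$.*

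We comment on these statements before proving them. Letting $\eta\to0$ in Theorem 7(ii) shows that (4) fails on every ball of initial states. This holds for any $\beta$ and $\alpha_1$ that are independent of $\epsilon$, even if they depend on $N$.

Theorem 8 needs no labels and asks for accuracy only on a fixed set of smooth histories. If the sensors are chosen independently of the delays, its field is countable, so the excluded delays lie in countably many hyperplanes. Conversely, when $\sigma^*<0$, the cubic label scheme is a regular and convergent sequence to which Theorem 7(i) applies. In this sense uniform grids already attain the best threshold.

The proofs occupy two subsections, on the linear system (10) and on the nonlinear loop.

### A. The linear system with one phase per window

For a measure $a$ on $\mathbb R^m$, put $a^\sigma=e^{-\sigma d\cdot y}a$, and let $\bar a$ be its image under $y\mapsto d\cdot y$. Let $\mathcal A_1=\ell^1(\mathbb Z)\oplus L^1(\mathbb R)$, viewed as measures on $\mathbb R$. Let $\mathcal A$ be the closed span of the product measures $a_1\otimes\dots\otimes a_m$ with $a_l\in\mathcal A_1$. This is a commutative unital Banach algebra under convolution, and it contains the entries of $\mu^\sigma$.

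**Lemma 9.** *For $\sigma>\sigma^*$, the matrix $I-\mu^\sigma$ has a convolution inverse $R$ over $\mathcal A$ supported in $[0,\infty)^m$. In particular, $\sigma^*>0$ if and only if $\chi$ has a zero with $\operatorname{Re}z_l>0$ for every $l$.*

*Proof.* We first show that
$$\inf_{\nu\in\mathbb R^m}|\chi(\sigma d+\mathrm i\nu)|>0.\tag{12}$$
Suppose $\chi(\sigma d+\mathrm i\nu_k)\to0$. By Montel's theorem, a subsequence of the entire functions $s\mapsto\chi(sd+\mathrm i\nu_k)$ converges locally uniformly. The limit vanishes at $\sigma$ and tends to $1$ as $s\to+\infty$. Hurwitz's theorem gives zeros $s_k\to\sigma$ of these functions, which contradicts $\sigma>\sigma^*$.

Next we identify the characters of $\mathcal A$. A character of $\mathcal A_1$ that is nonzero on the ideal $L^1$ is evaluation of the Fourier transform at a real frequency. A character that vanishes on $L^1$ sends $\delta_1$ to some $e^{-\mathrm i\nu}$ with $\nu$ real. By the Riemann–Lebesgue lemma, it is the pointwise limit of the evaluations at $\nu+2\pi k$.

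A character of $\mathcal A$ factors over product measures and has norm one, so it too is a pointwise limit of Fourier evaluations. By (12), no character annihilates $\det(I-\mu^\sigma)$. Gelfand's invertibility criterion and Cramer's rule give the inverse $R$.

Consider the set of $\sigma\in(\sigma^*,\infty)$ for which $R$ is supported in the orthant. It is relatively closed, since inversion is continuous. It is open, by the Neumann series. It contains all large $\sigma$, since $\|\mu^\sigma\|\to0$. Hence it is the whole interval.

Taking Laplace transforms now gives $\chi(z)\ne0$ whenever $\operatorname{Re}z_l\ge\sigma d_l$ for all $l$ and some $\sigma>\sigma^*$. This yields the last assertion. ∎

**Lemma 10.** *Fix a label scheme and $\sigma>\max\{\sigma^*,\sigma_0\}$. There is $C_2\ge1$ such that, for all large $N$, the solutions of (10) with the rule of $G^N$ and any locally bounded Borel $w$ satisfy*
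$$\Gamma(t)\le C_2\Big(e^{\sigma t}\Gamma(0)+\sup_{0\le\tau<t}e^{\sigma(t-\tau)}|w(\tau)|\Big).\tag{13}$$

*Proof.* Write $H_N,\mu_N$ for $\tilde H,\tilde\mu$. Let $\pi_N$ act on measures by rounding each coordinate up to a multiple of $1/N$. It is a contraction, and (8) gives
$$H_N\to H,\qquad \|\mu_N^\sigma-\pi_N\mu^\sigma\|\to0.$$

We claim that
$$\|\pi_N(a*b)-\pi_Na*\pi_Nb\|\to0\qquad(a,b\in\mathcal A).\tag{14}$$
By density, bilinearity and the product structure, it suffices to treat $m=1$, with each of $a,b$ an integer point mass or a continuous compactly supported density. If either is a point mass, the two measures in (14) are equal. Otherwise both are supported on $O(N)$ points $k/N$. Both give such a point the mass $(a*b)(k/N)/N+o(1/N)$, uniformly in $k$. This proves (14).

It follows that $(I-\mu_N^\sigma)*\pi_NR\to I$. For large $N$, the Neumann series therefore gives an inverse $R_N$ of $I-\mu_N^\sigma$, supported in the orthant, with $\|R_N-\pi_NR\|\to0$. In particular, $\|\bar R_N\|$ is bounded.

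Let $\gamma(t)=e^{-t}$ for $t\ge0$ and $\gamma(t)=0$ otherwise. Rounding changes $d\cdot y$ by at most $D_m/N$, and translation is continuous in $L^1$. Hence
$$\gamma*\bar R_N\to\gamma*\bar R\quad\text{in }L^1.\tag{15}$$

Set $(X_\sigma,U_\sigma)=e^{-\sigma t}(X,U)$ for $t\ge0$, extended by zero. Let $\mathcal B$ be the measure with columns $e^{-\sigma D_j}B_j\delta_{D_j}$. Then (10) becomes
$$\dot X_\sigma=(A-\sigma I)X_\sigma+\mathcal B*U_\sigma+w_0',\qquad U_\sigma=\bar R_N*(H_NX_\sigma+w_1').\tag{16}$$
Here $w'$ includes the initial histories and satisfies $|w'(t)|\le C(\Gamma(0)+e^{-\sigma t}|w(t)|)$. Eliminating $U_\sigma$ gives
$$X_\sigma=L_N*X_\sigma+\gamma X(0)+\gamma*\big(w_0'+\mathcal B*\bar R_N*w_1'\big),\tag{17}$$
where $L_N=\gamma\,(A+(1-\sigma)I)+\gamma*\mathcal B*\bar R_NH_N$.

By (15), $L_N$ converges in $L^1$ to some $L$. Let $B(s)$ have columns $e^{-sD_j}B_j$. For $\operatorname{Re}s\ge\sigma$, the Laplace transform $\hat L$ satisfies
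$$(s-\sigma+1)\big(I-\hat L(s-\sigma)\big)=sI-A-B(s)\big(I-M(sd)\big)^{-1}H.$$
Suppose the right side has a null vector $\xi\ne0$. Then $X=\xi e^{st}$ and $U=(I-M(sd))^{-1}H\xi e^{st}$ solve the linearized loop with exact predictors for all real $t$. Variation of constants gives $P_1(t)=X(t+D_1)$, and hence $U_1(t-D_1)=K_1X(t)$. Inductively, $P_l(t)=X(t+D_l)$ for every $l$. Thus $s\xi=A_{m+1}\xi$, which contradicts $\sigma>\sigma_0$.

The Paley–Wiener theorem [14, Chapter 2] states that $I-L$ has an inverse in $I+L^1(0,\infty)$ whenever $\det(I-\hat L)$ has no zero in the closed right half-plane. So $I-L_N$ has a causal inverse of bounded norm for all large $N$. Equations (17) and (16) now give (13). ∎

**Lemma 11.** *Consider a sequence of linear rules whose transforms converge to $M$ locally uniformly. Assume the delays are linearly independent over the field $\mathbb F$ generated by the sensors, and let $\sigma_-<\sigma^*<\sigma_+$. For all but finitely many rules, (10) with $w=0$ has a complex solution $(X,U)=(\xi,\zeta)e^{\lambda t}$ with*
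$$\sigma_-<\operatorname{Re}\lambda<\sigma_+,\qquad \operatorname{Im}\lambda\ge2\pi/D_1,\qquad |\xi|\le\max_j|\zeta_j|=1.$$

*Proof.* Choose $\nu$ such that $s\mapsto\chi(sd+\mathrm i\nu)$ has a zero in the strip $\sigma_-<\operatorname{Re}s<\sigma_+$. By Hurwitz's theorem, $\det(I-\tilde M(sd+\mathrm i\nu))$ also has a zero $s_0$ in this strip for all but finitely many rules. Fix such a rule.

Its measure $\tilde\mu$ is supported on finitely many points $y_k\in\mathbb F^m$. The numbers $d_l$ are independent over $\mathbb F$. Hence any integer relation $\sum_kn_k\,d\cdot y_k=0$ forces $\sum_kn_ky_k=0$, and therefore $\sum_kn_k\,\nu\cdot y_k=0$. Under this condition, Kronecker's theorem provides a sequence $\omega\to+\infty$ along which
$$e^{-\mathrm i\omega\,d\cdot y_k}\to e^{-\mathrm i\nu\cdot y_k}\quad\text{for every }k.$$
Define
$$\Delta(s)=I-\tilde M(sd)-\tilde H(sI-A)^{-1}B(s).$$
Along that sequence, $\Delta(s+\mathrm i\omega)\to I-\tilde M(sd+\mathrm i\nu)$ locally uniformly in $s$. The determinant of the limit is not identically zero, since it tends to $1$ as $s\to+\infty$. Hurwitz's theorem gives zeros $\lambda$ of $\det\Delta$ with $\lambda-\mathrm i\omega\to s_0$.

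Take a normalized $\zeta\in\ker\Delta(\lambda)$ and put $\xi=(\lambda I-A)^{-1}B(\lambda)\zeta$. Since $\xi=O(1/\omega)$, any sufficiently large $\omega$ in the sequence works. ∎

### B. The nonlinear closed loop

The inputs may jump, so we state the continuation argument explicitly.

**Lemma 12.** *Let $\phi$ be continuous on $[0,T]$, and consider a solution of (1), (5). Suppose that, for each $t\le T$ in its interval of existence, $\Gamma_h\le\phi$ on $[0,t)$ implies $\Gamma(t)<\phi(t)$. Then the solution exists and satisfies $\Gamma<\phi$ on $[0,T]$.*

*Proof.* Let $[0,t_*)$, with $t_*\le T$, be the largest initial interval on which the solution exists and $\Gamma_h\le\phi$. The solution continues past $t_*$, and $\Gamma<\phi$ on $[0,t_*]$. For $t_*\le t<t_*+h$ we have $\Gamma_h(t)\le\Gamma(t_*)+|X(t)-X(t_*)|$. Continuity of $X$ and $\phi$ then excludes $t_*<T$. ∎

*Proof of Theorem 7(i).* We may assume $\epsilon>0$, since the case $\epsilon=0$ follows in the limit. Set
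$$\phi(t)=3C_2(1+C_1)\big(e^{-ct}\Gamma(0)+\epsilon\big).$$
Choose $r$ so small that $\phi(0)\le\min\{r_1,1/(2C_1C_2)\}$. Note that $e^{-c(t-\tau)}\phi(\tau)\le\phi(t)$ for $\tau\le t$. If $\Gamma_h\le\phi$ on $[0,t)$, then Lemma 5 and Lemma 10 with $\sigma=-c$ give
$$\Gamma(t)\le C_2\big(e^{-ct}\Gamma(0)+C_1\epsilon+C_1\phi(0)\phi(t)\big)\le\tfrac56\phi(t).$$
Lemma 12 completes the proof. ∎

*Proof of Theorem 7(ii).* Choose $0<\sigma_-<\sigma^*<\sigma_+<p\sigma_-$. By (8), Lemma 11 applies with $\mathbb F=\mathbb Q$. Take $N$ large enough for that lemma and for Lemma 10 with $\sigma=\sigma_+$.

Let $\Gamma_{\rm lin}$ be the norm of the real linear solution $\frac{\eta}{m+1}\operatorname{Re}[(\xi,\zeta)e^{\lambda t}]$, and put $g(t)=\eta e^{t\operatorname{Re}\lambda}$. Each history interval contains a full period of the oscillation, so
$$c_0\,g(t)\le\Gamma_{\rm lin}(t)\le g(t),\qquad c_0=\frac{e^{-\sigma_+D_m}}{m+1}.$$
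Fix $r\le\min\{1,r_1/2\}$ with $5C_1C_2r^{p-1}\le c_0/2$, and set $\rho=c_0r/2$. These constants do not depend on $N$. Define $T$ by $g(T)=r$, and start the nonlinear loop from the initial state of the linear solution.

Suppose $t\le T$ and $\Gamma_h\le2g$ on $[0,t)$. On that interval, Lemma 5 gives
$$|w|\le C_1(4g^2+\eta^p)\le5C_1g^p.$$
The difference of the two solutions solves (10) with zero initial state and forcing $w$. Since $p\operatorname{Re}\lambda>\sigma_+$, Lemma 10 yields
$$|\Gamma(t)-\Gamma_{\rm lin}(t)|\le5C_1C_2\,g(t)^p\le\tfrac12c_0\,g(t).\tag{18}$$
Thus $\Gamma(t)<2g(t)$. By Lemma 12, (18) holds on all of $[0,T]$, and so $\Gamma(T)\ge\rho$. Finally,
$$T\le\frac{\log(1/\eta)}{\sigma_-}\le\frac p{\sigma^*}\log\frac1\eta.\qquad∎$$

*Proof of Theorem 8.* We may assume $\epsilon_q>0$.

**Step 1: unstable modes.** Fix $Q$ and a smooth $v$. Apply (6) and the convergence hypothesis to $(\tau Q,\tau v)$, divide by $\tau$, and let first $q\to\infty$ and then $\tau\to0$. This shows that the linear rules converge, on smooth data, to the linearization of $\mathcal P_l$.

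Testing on the real and imaginary parts of $e^{-z_l(1-x)}$ gives $\tilde M_q\to M$ pointwise. The convergence is locally uniform, because by (7) the measures have bounded mass on $[0,1]^m$. For large $q$, Lemma 11 supplies a mode with $\operatorname{Re}\lambda>\sigma^*/2$.

**Step 2: a uniform time step.** By (7), there is $t_0\in(0,D_1]$, independent of $q$, such that $\tilde\mu_q$ has total variation at most $1/2$ on $\{d\cdot y\le t_0\}$. On $[0,t_0]$, the first equation of (10) is driven only by the initial histories and $w_0$. In the second, the terms with lag at most $t_0$ can be absorbed. Hence
$$\Gamma(t)\le C\Big(\Gamma(0)+\sup_{[0,t)}|w|\Big),\qquad t\le t_0.$$

Let $\mathcal T_q$ and $\Psi_q$ be the time-$t_0$ maps of the unforced linear loop and of the nonlinear loop. They act on states $Z$ with bounded Borel histories, and we write $\|Z\|$ for the norm $\Gamma$. Apply Lemmas 5 and 12 with $\phi$ a fixed large multiple of $\|Z\|+\epsilon_q$. For large $q$, this gives
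$$\|\mathcal T_q\|\le C,\qquad \|\Psi_q(Z)-\mathcal T_qZ\|\le C(\|Z\|^2+\epsilon_q)\quad\text{for }\|Z\|\le r_2,\tag{19}$$
with $C$ and $r_2$ independent of $q$.

**Step 3: escape.** Pass to a subsequence along which $\|\mathcal T_q^k\|\to a_k$ for every $k$. The sequence $a_k$ is submultiplicative. By Step 1 and the spectral radius formula, $a_k\ge e^{\sigma^*t_0k/2}$. Hence $b=\lim a_k^{1/k}$ exists, $b>1$, and $a_k\le Cb^{5k/4}$.

Since $a_kb^{-3k/4}\to\infty$, there are arbitrarily large $k_*$ such that
$$a_k\le a_{k_*}b^{3(k-k_*)/4}\qquad(0\le k\le k_*).$$
Fix such a $k_*$ and a small $r>0$. For large $q$ we have $\|\mathcal T_q^k\|\le2a_k$ for $k\le k_*$, and there is a state $Z_0$ with
$$\|Z_0\|\le r/a_{k_*},\qquad \|\mathcal T_q^{k_*}Z_0\|>r/2.$$

The histories of $Z_0$ may be taken smooth. Indeed, the last inequality is witnessed by finitely many point values of the linear solution. These depend on the initial histories through finite measures. A bounded Borel function can be approximated in $L^1$ of a finite measure by smooth functions with the same bound.

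Let $Z_k=\Psi_q^k(Z_0)$, and suppose $\|Z_j\|\le3rb^{3(j-k_*)/4}$ for $j<k\le k_*$. If $3r\le r_2$, then (19) and the discrete variation of constants formula give
$$\begin{aligned}\|Z_k-\mathcal T_q^kZ_0\|&\le C\sum_{j<k}b^{5(k-j)/4}\big(r^2b^{3(j-k_*)/2}+\epsilon_q\big)\\&\le C'r^2b^{3(k-k_*)/2}+o(1)\end{aligned}$$
as $q\to\infty$. The constant $C'$ does not depend on $r$, $k_*$ or $q$.

Fix $r\le\min\{r_2/3,1/(8C')\}$. For large $q$, the last bound is at most $\frac r4b^{3(k-k_*)/4}$. Since $\|\mathcal T_q^kZ_0\|\le2rb^{3(k-k_*)/4}$, the induction closes, and $\|Z_{k_*}\|\ge r/4$. As $r/a_{k_*}\to0$ when $k_*\to\infty$, the theorem holds with $\rho=r/4$. ∎

## IV. Examples

### A. Two decoupled integrators

Consider
$$\dot X_j(t)=U_j(t-D_j),\qquad \kappa_j(X)=-X_j,\qquad j=1,2.\tag{20}$$
With $\psi(z)=\int_0^1e^{-z\tau}d\tau$, formula (11) gives
$$\chi(z)=\big(1+d_1\psi(z_1)\big)\big(1+d_2\psi(z_2)+d_1\psi(z_1)e^{-z_2}\big).\tag{21}$$

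At $z=sd$, this equals $\prod_j\big(1+(1-e^{-sD_j})/s\big)$. A zero of a factor has $s\ne0$ and $|s+1|=e^{-D_j\operatorname{Re}s}$. So there are no zeros with $\operatorname{Re}s\ge0$, and only finitely many with $\operatorname{Re}s\ge-1$. Thus the exact controller is stable. Moreover, each channel treated as a single-input system falls under Theorem 7(i) for every delay. Splitting the second channel into two windows changes this.

**Proposition 13.** *For (20), $\sigma^*<0$ if $D_1D_2\le1$, and $\sigma^*>0$ if $D_1>1$ or $D_1D_2\ge6$.*

The constant $1$ in the first condition is optimal, as one sees by taking $D_2>D_1>1$ both close to $1$.

*Proof.* Put $a=d_1\psi(z_1)$ and $z=z_2$. The second factor of (21) vanishes when
$$1+d_2\psi(z)+ae^{-z}=0.\tag{22}$$
For $z\ne0$, this is equivalent to $e^z(z+d_2)=d_2-az$.

**Case $D_1D_2\le1$.** Here $d_1<1$ and $d_1d_2\le1-d_1^2$. Suppose $\sigma^*\ge0$, and take zeros $\sigma_kd+\mathrm i\nu_k$ of $\chi$ with $\sigma_k\to\sigma^*$. Along them $|a|\le d_1+o(1)$, so eventually the first factor is nonzero and (22) holds. Equation (22) keeps $\psi(z)$ away from zero, so $z$ is bounded.

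A subsequential limit solves (22) with $\operatorname{Re}z\ge0$ and $|a|\le d_1$. Therefore
$$|z|^2+d_2^2\le|z+d_2|^2\le(d_2+d_1|z|)^2,$$
which gives $|z|\le2d_1d_2/(1-d_1^2)\le2$. By the second mean value theorem,
$$\operatorname{Re}\psi(z)=\int_0^1e^{-\tau\operatorname{Re}z}\cos(\tau\operatorname{Im}z)\,d\tau\ge0.$$
The left side of (22) then has real part at least $1-d_1>0$, a contradiction.

**Case $D_1>1$.** Choose a small real $z_1>0$, so that $a>1$. After replacing $z$ by $z+2\pi\mathrm ik$, the left side of (22) converges locally uniformly to $1+ae^{-z}$ as $k\to\infty$. This limit vanishes at $\log a+\mathrm i\pi$. Hurwitz's theorem gives a solution of (22) with $\operatorname{Re}z>0$, and Lemma 9 applies.

**Case $D_1\le1$ and $D_1D_2\ge6$.** Here $d_1d_2\ge5>\pi^2/2$. Take $z_1=-\mathrm i\pi$, so that $a=\mathrm ib$ with $b=2d_1/\pi$ and $bd_2>\pi$. On the half-strip $\operatorname{Re}z\ge0$, $\pi\le\operatorname{Im}z\le2\pi$, define
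$$J(z)=2\pi\mathrm i+\operatorname{Log}(d_2-\mathrm ibz)-\operatorname{Log}(d_2+z).$$
The two logarithms have imaginary parts in $(-\pi/2,0]$ and $(0,\pi/2)$ respectively, so $\pi<\operatorname{Im}J<2\pi$. The real part of $J$ is bounded. It is positive at $z=\mathrm i\nu$, because $(d_2+b\nu)^2>d_2^2+\nu^2$.

The Poincaré–Miranda theorem, applied to $J(z)-z$ on a long rectangle, gives a fixed point of $J$ with $\operatorname{Re}z>0$. This point solves (22). By Hurwitz's theorem, such a solution persists when $z_1$ moves slightly to the right. Lemma 9 again gives $\sigma^*>0$. ∎

The failure can also occur with integer delays, a digital clock and zero initial histories.

**Proposition 14.** *In (20), let $D_1=2$ and $D_2=3$, and let $N$ be any odd positive integer. Evaluate (5) with the Euler scheme at the times $k/N$, and hold the inputs in between. For zero initial histories and any $X_2(0)\ne0$, the input $U_2$ is unbounded, with a positive exponential growth rate.*

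*Proof.* The samples $x_k=X_2(k/N)$ and $u_k=U_2(k/N)$ satisfy
$$x_{k+1}=x_k+\frac{u_{k-3N}}N,\qquad u_k=-x_k-\frac1N\sum_{j=1}^N\big(u_{k-j}+2u_{k-N-2j}\big).$$
As formal power series, $\Theta(\zeta)\sum_{k\ge0}u_k\zeta^k=-x_0/(1-\zeta)$, where
$$\Theta(\zeta)=1+\frac1N\sum_{j=1}^N\big(\zeta^j+2\zeta^{N+2j}\big)+\frac{\zeta^{3N+1}}{N(1-\zeta)}.$$
For odd $N$ we have $\Theta(0)=1$ and $\Theta(-1)=-1-1/(2N)$. So $\Theta$ vanishes somewhere in $(-1,0)$. Since $x_0\ne0$, the series $\sum u_k\zeta^k$ has radius of convergence less than one. ∎

### B. The unicycle

The robot in [1] is
$$\dot X_1=U_2(t-D_2)\cos X_3,\qquad \dot X_2=U_2(t-D_2)\sin X_3,\qquad \dot X_3=U_1(t-D_1).$$
It uses Pomet's controller [15] in the form of [2, Section V]:
$$\begin{aligned}\kappa_1&=-\xi_1^2\cos t-\xi_1\xi_2(1+\cos^2t)-X_3,\\ \kappa_2&=-\xi_1+\xi_2(\sin t-\cos t)+\xi_2\kappa_1,\end{aligned}$$
where $\xi_1=X_1\cos X_3+X_2\sin X_3$ and $\xi_2=X_1\sin X_3-X_2\cos X_3$.

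This law is time-varying, so Assumption 1 does not apply. The predictors take $t$ as an extra argument, the second window evaluates $\kappa_1$ at time $t+D_1+d_2x$, and $U_l(t)=\kappa_l(t+D_l,\hat P_l)$.

**Corollary 15.** *Let $D_2/D_1$ be irrational, and let $D_1>1$ or $D_1D_2\ge6$. Then the conclusion of Theorem 7(ii) holds for the unicycle, with $\sigma^*$ that of (20), for predictors within $\epsilon$ of the Euler labels on a fixed box, uniformly in $t$.*

*Proof.* Uniformly in $t$,
$$\kappa_1=-X_3+O(|X|^2),\qquad \kappa_2=-X_1+O(|X_2|+|X|^2).$$
Up to quadratic terms that are uniform in $N$ and $t$, the Euler labels leave the second coordinate unchanged and act on $(X_3,X_1)$ as the labels of (20). Hence, for small $\Gamma_h$ and $\epsilon$, the variables $(X_3,X_1,U)$ solve the system (10) associated with (20), with
$$|w|\le C(\Gamma_h^2+\epsilon+|X_2|),\qquad |\dot X_2|\le\Gamma_h^2.$$

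Use the initial state from the proof of Theorem 7(ii), with $X_2(0)=0$. While $\Gamma_h\le2g$, we have $|X_2|\le2g^2/\sigma_-$. So $|w|\le Cg^p$ as before, and $X_2$ changes $\Gamma$ by at most $Cg^p$. After decreasing $r$, we again obtain $|\Gamma-\Gamma_{\rm lin}|\le c_0g/2$, and the rest of that proof is unchanged. ∎

The simulation in [1] has $D_1D_2=0.15$, which lies on the safe side of Proposition 13. By Corollary 15, a steering delay above one second rules out (4) for these grid predictors at every sufficiently fine resolution, for almost every longer drive delay.

## V. Conclusion and future work

For point-sampled predictors, rescaling the delay windows replaces the classical one-variable implementation condition by a condition in $m$ variables. When $\sigma^*<0$, fine uniform grids give a local form of (4) with exponential decay and linear error gain. When $\sigma^*>0$, no estimate of that form survives for almost all delays, within the classes of Theorems 7 and 8. The sign of $\sigma^*$ should therefore be checked before a trained network is reused with new delays.

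The lower bounds do not cover networks that integrate or filter the continuous history, or sensors retuned to each delay vector. The boundary case $\sigma^*=0$, a full classification of rationally dependent delays, and a semiglobal version of Theorem 7(i) are left open.
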